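\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\newcommand{\R}{\mathbb{R}}
\newcommand{\ex}{\mathsf{E}}
\newcommand{\risk}{\mathcal{R}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\trace}{\mathsf{Tr}}
\newcommand{\deff}{d_{\mathrm{eff}}}
\newcommand{\op}{\mathrm{op}}
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\osc}{osc}
\newtheorem{thm}{Theorem}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{fact}{Fact}

\begin{document}
\title{Randomized Kernel Methods With Relative Risk Guarantees\\ for Convex Losses}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
El Alaoui and Mahoney proved that kernel ridge regression loses only a factor $1+\epsilon$ in risk when the kernel matrix is replaced by a Nystr\"om approximation on about $\deff/\epsilon$ columns, where $\deff$ is the effective dimensionality. They asked whether this survives for other smooth losses, and for non-smooth ones. We prove guarantees of the same instance-by-instance form in both cases. For smooth, strongly convex regression losses with Gaussian noise, the answer depends on one number, the \emph{skew} of the loss. If the skew vanishes, as it does for every symmetric loss, the original number of columns suffices. If it does not, the worst-case number is of order $d_*/\epsilon^2$, where $d_*=\deff^2/d_2$ and $d_2$ is the squared Frobenius norm of the ridge smoother. This can be quadratic in $\deff$, although $d_*$ is of order $\deff$ for the usual spectra. The upper bound $d_*/\epsilon^2$ extends, for clipped predictions, to logistic regression. Under a mild condition on the regularization parameter it also extends to support vector, quantile and Huber regression, even with heavy-tailed noise.
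\end{abstract}

\section{Introduction}
We study the statistical price of replacing a kernel matrix $K$ by an approximation $L$ built from a few of its columns. Guarantees on this price are of two kinds. A \emph{rate guarantee} says that the approximate estimator obeys the upper bound known for the exact one. A \emph{relative guarantee} says that its risk is within a factor $1+\epsilon$ of the actual risk of the exact estimator, for the given design, target and regularization parameter. The second kind remains informative when the known upper bounds are loose. To our knowledge it has been obtained at a cost governed by the effective dimensionality only for the squared loss, where the risk has a closed form. This paper obtains it for a wide class of convex losses.

The first relative guarantee is due to Bach \cite{bach}, for uniform sampling. El Alaoui and Mahoney \cite[Theorem 3]{am} introduced ridge leverage scores and reduced the number of columns to $O(\deff(\epsilon\lambda)\log n)$, under a lower bound on the regularization parameter $\lambda$. Musco and Musco \cite{mm} removed that lower bound and gave a fast recursive sampler. Determinantal sampling \cite{fss}, random pivoting \cite{epperly} and deterministic sparsification \cite{cnw} provide other ways of choosing the columns. The conclusion of \cite{am}, following \cite{bach}, suggests that the relative guarantee should hold for smooth losses such as the logistic loss, and leaves open non-smooth losses such as that of support vector regression.

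Later work on these losses gives rate guarantees. Building on Rudi et al.\ \cite{rcr}, Marteau-Ferey et al.\ \cite{mbr} treat generalized self-concordant losses, and Della Vecchia et al.\ \cite{dv} treat convex Lipschitz losses with sub-Gaussian features; see also \cite{eld} for sparse sketches. These results concern random designs, which we do not treat, and they do not bound the ratio of the two risks. The perturbation bounds of Cortes et al.\ \cite{cmt} do compare the two estimators, but in absolute terms. The lower bounds of Cesa-Bianchi et al.\ \cite{cms} concern the training objective.

We show that the theorem of \cite{am} extends to both families of losses, but not always with the same number of columns. A low-rank approximation discards part of the diagonal of $K$, that is, part of the influence of each observation on its own fitted value. With an asymmetric loss this influence shifts the fit, and the shift can cancel some of the bias of the ridge penalty. The exact estimator then has an advantage that only many columns can reproduce. We determine how many by matching upper and lower bounds. For the squared loss itself we recover the known count, up to a constant, and do not reduce it.

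\section{Preliminaries and notation}
The design $x_1,\dots,x_n$ is fixed and the responses $y_1,\dots,y_n$ are independent. Let $\F$ be a reproducing kernel Hilbert space with kernel $k$ and kernel matrix $K\neq0$. The exact estimator solves
\begin{equation}\label{erm}
\min_{f\in\F}\ \frac1n\sum_{i=1}^n\ell(y_i,f(x_i))+\frac\lambda2\|f\|_\F^2 .
\end{equation}
Its vector of fitted values depends on $\F$ only through $K$ and is denoted $\hat f_K$. We define $\hat f_N$ likewise for any positive semi-definite $N$. As in \cite{bach,am}, the risk with respect to the target $f^*\in\R^n$ is
\[\risk(\hat f)=\frac1n\,\ex\|\hat f-f^*\|^2,\]
where the expectation is over the responses. If $S\in\R^{n\times p}$ selects $p$ columns, possibly rescaled, the Nystr\"om approximation is $L=KS(S^\top KS)^\dagger S^\top K$. Columns are always chosen independently of the responses. For $\gamma>0$ the ridge leverage scores and the effective dimensionality are
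\[l_i(\gamma)=\big(K(K+n\gamma I)^{-1}\big)_{ii},\qquad \deff(\gamma)=\sum_i l_i(\gamma),\qquad \deff=\deff(\lambda).\]
For $\gamma\le\lambda$ we have $l_i(\gamma)\le(\lambda/\gamma)\,l_i(\lambda)$. We write $[\,\cdot\,]$ for entrywise clipping to $[-M,M]$, as is customary for Lipschitz losses \cite{sc}. We assume $\|f^*\|_\infty\le M$, so clipping never increases the risk. If $M=\infty$ there is no clipping.

We consider three models. In the two regression models, (S) and (B), we have $y_i=f_i^*+\xi_i$ with i.i.d.\ noise of density $g$, and $\ell(y,t)=\rho(y-t)$ with $\rho$ convex and not affine. We put $\psi=\rho'$ (the right derivative) and assume $\ex\psi(\xi_1)=0$, which says that $f^*$ minimizes the expected loss.

\begin{itemize}
\item[(S)] \emph{Smooth regression.} The noise is centered Gaussian, $\rho\in C^4$, $0<m\le\psi'\le\kappa$, the functions $\psi''$ and $\psi'''$ are bounded, and $M=\infty$. The \emph{skew} is
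\[\chi=\ex\,\psi(\xi_1)\psi'(\xi_1).\]
\item[(A)] \emph{Smooth losses with arbitrary responses.} For every $y$, the function $\ell(y,\cdot)$ is convex, has a $\kappa$-Lipschitz derivative, and is $m$-strongly convex on $[-M,M]$, where $M\le\infty$. The variables $\partial_t\ell(y_i,f_i^*)$ are centered, with variances in $[\sigma^2/A,\sigma^2]$ for some $\sigma>0$ and $A\ge1$. This model contains (S).
\item[(B)] \emph{Non-smooth regression.} Here $M<\infty$, and for some $T<\infty$ one of the following holds.
\begin{itemize}
\item[(B1)] The measure $\rho''$ has a bounded density outside $[-T,T]$, and the noise is centered Gaussian.
\item[(B2)] The measure $\rho''$ vanishes outside $[-T,T]$, and $g$ is positive and absolutely continuous with $\int g'^2/g<\infty$.
\end{itemize}
\end{itemize}
In (B) the loss may have any kinks and flat pieces inside $[-T,T]$, and (B2) asks for no moment of the noise.

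The letters $c,C$, and the constants implicit in $O(\cdot)$ and $\asymp$, are positive and depend only on $(\rho,g,M)$ in (S) and (B), and only on $(m,\kappa,A)$ in (A). They never depend on $n$, $K$, $\lambda$ or $f^*$. Proofs are in the appendix.

\section{Earlier tools and new results}
We take from \cite{am} the following control of $K-L$. Write $K=U\Sigma U^\top$ and $\Phi=\Sigma(\Sigma+n\gamma I)^{-1}$.

\begin{fact}[{\cite[Lemma 1, Theorem 2 and Appendix C]{am}}]\label{fact}
If $\lambda_{\max}(\Phi-\Phi^{1/2}U^\top SS^\top U\Phi^{1/2})\le1/2$, then $0\preceq K-L\preceq2n\gamma I$. The latter bound holds with probability at least $1-\delta$ when $p$ columns are drawn with replacement from a distribution $(p_i)$ such that, for some $\beta\in(0,1]$,
\begin{equation}\label{sampling}
p_i\ge\beta\,\frac{l_i(\gamma)}{\deff(\gamma)}\quad\text{for all }i,\qquad p\ge8\Big(\frac{\deff(\gamma)}\beta+\frac16\Big)\log\frac n\delta .
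\end{equation}
\end{fact}

What remains is to pass from $\|K-L\|_\op$ to the risk without a bias--variance formula.

\subsection{A structural result for smooth regression}
Our first result holds for any approximation of $K$ from below, however it was produced.

\begin{thm}\label{smooth}
Assume (S). If $0\preceq L\preceq K$ and $\|K-L\|_\op\le\eta\,n\lambda$ with $\eta\le1$, then
\[\risk(\hat f_L)^{1/2}\le(1+C\eta)\,\risk(\hat f_K)^{1/2}+C|\chi|\bigg(\frac1n\sum_{i=1}^n\Big(\frac{K_{ii}-L_{ii}}{n\lambda}\Big)^2\bigg)^{1/2}.\]
\end{thm}

The last term vanishes for every even $\rho$. For the squared loss, \cite{bach,am} use the fact that the variance is monotone in the kernel matrix. As a substitute, we differentiate the risk along the segment from $L$ to $K$. Two Gaussian integrations by parts split the derivative into a nonnegative term, a term proportional to $\chi$, and a remainder of relative size $\eta$.

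\subsection{A second notion of dimension}
The diagonal term above is not controlled by $\deff$ alone.

\begin{definition}
Let $G=K(K+n\lambda I)^{-1}$. We set $d_2=\trace(G^2)$ and $d_*=\deff^2/d_2$.
\end{definition}

Up to the factor $\sigma^2/n$, the number $d_2$ is the variance of kernel ridge regression. The ratio $(\trace\,G)^2/\trace(G^2)$ is familiar as Satterthwaite's degrees of freedom, and as one of the effective ranks in \cite{bllt}. One has $d_2\le\deff\le d_*\le n$. The first three are of the same order unless most of $\trace\,G$ comes from eigenvalues of $K$ far below $n\lambda$.

\subsection{A comparison bound for general losses}
The next result assumes no symmetry and, in model (B), no smoothness. It shows that the two estimators are close to each other on the scale of the error of the exact one.

\begin{thm}\label{general}
Let $L$ be a Nystr\"om approximation with $\|K-L\|_\op\le\eta\,n\lambda$, where $\eta\le c$. Assume either (A), or (B) together with $\max_iK_{ii}\le\eta\,n\lambda$. Then
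\[\frac1n\,\ex\big\|[\hat f_L]-[\hat f_K]\big\|^2\le C\,\eta\,\frac{\deff}{d_2}\,\risk(\hat f_K).\]
\end{thm}

\noindent\textbf{Remarks:} 1. A relative bound requires a \emph{lower} bound on $\risk(\hat f_K)$. Lemma \ref{apriori} shows that in all our models the risk is at least a constant times the variance of kernel ridge regression.

2. In model (B) the empirical loss may have no curvature, and residuals stick to its kinks. We recover curvature by integrating over one response at a time. The error in doing so is governed by the degrees of freedom of the two estimators, which we bound in Lemma \ref{df}.

\subsection{Main statistical result: a relative risk bound for convex losses}

\begin{thm}\label{main}
Let $\lambda>0$ and $\epsilon,\delta\in(0,1)$. Let $L$ be built from columns sampled as in \eqref{sampling}, with $\gamma$ as specified below.
\begin{enumerate}
\item[(i)] Assume (S) and $\chi=0$. Let $\gamma=c\,\epsilon\lambda$, so that $\deff(\gamma)\le C\deff/\epsilon$. With probability at least $1-\delta$,
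\[\risk(\hat f_L)\le(1+\epsilon)^2\,\risk(\hat f_K).\]
\item[(ii)] Let $\gamma=c\,\epsilon^2\lambda\,d_2/\deff$, so that $\deff(\gamma)\le Cd_*/\epsilon^2$. Assume either (A), or (B) together with $\max_iK_{ii}\le n\gamma$. With probability at least $1-\delta$,
\[\risk([\hat f_L])^{1/2}\le\risk([\hat f_K])^{1/2}+\epsilon\,\risk(\hat f_K)^{1/2},\]
and in particular $\risk([\hat f_L])\le(1+\epsilon)^2\,\risk(\hat f_K)$.
\end{enumerate}
Moreover, the conclusions hold for some deterministic set of at most $C\deff/\epsilon$ columns in case (i), and of at most $Cd_*/\epsilon^2$ columns in case (ii).
\end{thm}

With $\rho(u)=u^2/2$, part (i) gives Theorem 3 of \cite{am} without its condition on $\lambda$, up to a constant in $\gamma$ that is absolute by scale invariance. The good event depends only on $K$ and the sampled columns, so the bounds hold for all admissible targets at once. Any other method that achieves $\|K-L\|_\op\le2n\gamma$ can be used in place of \eqref{sampling}, for instance the $O(np^2)$-time algorithm of \cite{mm}.

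\subsection{Main negative result: the dimension $d_*$ is necessary}
The count in part (ii) exceeds that in part (i) both in the dimension and in the power of $\epsilon$. Both increases are unavoidable as soon as the skew is nonzero.

\begin{thm}\label{lower}
Assume (S) and $\chi\ne0$. Let $\lambda>0$ and $0<\epsilon\le c$, let $D_2\ge C/\epsilon$ be an integer, and let $D_1\ge CD_2$. There are $n$, a positive definite $K$ with $\deff\asymp D_1$ and $d_2\asymp D_2$, and a target $f^*$, such that every Nystr\"om approximation on at most $c\,d_*/\epsilon^2$ columns satisfies
\[\risk(\hat f_L)>(1+\epsilon)^2\,\risk(\hat f_K).\]
\end{thm}

For such a loss the worst-case number of columns is therefore $\Theta(d_*/\epsilon^2)$. Fix $\epsilon$ and $D_2$ and let $D_1$ grow. Then $\deff(\epsilon\lambda)\log n$ grows at most like $\deff\log\deff$ on these instances, while order $\deff^2$ columns are needed. So the squared-loss guarantee, in its form valid for all $\lambda$, fails for some smooth and strongly convex losses.

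\section{Examples}
Model (B2) contains the absolute loss, the quantile loss, Huber's loss and the loss $(|u|-u_0)_+$ of support vector regression. The noise may be Gaussian, Laplace, Student or Cauchy, located so that $\ex\psi(\xi_1)=0$. Model (A) contains well-specified logistic regression with $\|f^*\|_\infty\le M$, with constants exponential in $M$. In model (S), the loss $\rho(u)=u^2/2+\log\cosh u$ has zero skew. For standard Gaussian noise, $\psi(u)=2u+\cos u-e^{-1/2}$ has skew $-2e^{-1/2}$ and falls under Theorem \ref{lower}.

Suppose that $k(x,x)\le1$, that the eigenvalues of $K/n$ are of order $j^{-a}$ for a fixed $a>1$, and that $1/n\le\lambda\le1$. With constants now also depending on this decay, $d_2\asymp\deff\asymp d_*\asymp\lambda^{-1/a}$. Theorem \ref{main}(ii) then uses $O((\epsilon^2\lambda)^{-1/a}\log(n/\delta))$ columns when $\beta=1$. The extra condition in model (B) holds once $\lambda\ge C/(n\epsilon^2)$, and so holds for large $n$ under the standard choice $\lambda=n^{-a/(a+1)}$.

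\section{Conclusion}
Relative risk guarantees for the Nystr\"om method do not depend on a closed form for the risk, or on smoothness of the loss. The effective dimensionality governs them for smooth regression losses of zero skew, and in general it must be replaced by $d_*$. Several questions remain. Our lower bound is for smooth losses, and we do not know whether $\deff$ suffices for symmetric non-smooth ones. We have not determined whether clipping and the condition on $\max_iK_{ii}$ can be dropped in model (B). The hinge loss and random designs are not covered.

\appendix
\section{Proof of Theorem \ref{smooth}}
\textbf{Note:} Lemma \ref{one} is the stability argument of \cite{be}. Varying one observation of a robust estimator is in the spirit of \cite{ek}, Jacobian formulas like ours appear in \cite{bs}, and integration by parts is used as in \cite{stein}. The three lemmas below hold in all our models and are used again in Appendix B.

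In Appendices A, B and D we divide all kernel matrices by $n\lambda$, and so assume $n\lambda=1$. In model (A) we also take $\sigma=1$. This is achieved by passing to the loss $\ell(y,\sigma t)/\sigma^2$, which leaves $m,\kappa,A$ unchanged.

Let $N=XX^\top$ be positive semi-definite, and let $\phi_i$ be the rows of $X$. Let $w$ minimize
\[J(w)=\sum_i\ell(y_i,\langle\phi_i,w\rangle)+\tfrac12\|w\|^2,\]
and put $F=Xw=\hat f_N$. By optimality there is $s\in\R^n$ with
\[-s_i\in\partial_t\ell(y_i,F_i),\qquad w=X^\top s,\qquad F=Ns .\]
If there are several such $s$, we take the one of least norm. Define
\[h=F-f^*,\qquad\zeta_i=-\partial_t\ell(y_i,f_i^*),\qquad z=s-\zeta,\qquad R_N=\ex\|h\|^2,\qquad V_N=\ex\|w-\ex w\|^2 .\]
The $\zeta_i$ are independent and centered, with variances in $[c,C]$. Convexity gives $z_ih_i\le0$. In the regression models, $\zeta_i=\psi(\xi_i)$ and $s_i\in\partial\rho(r_i)$, where $r=y-F=\xi-h$.

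In every model, subgradients of $\ell(y,\cdot)$ at $t$ and $t'$ differ by at most $C_0(1+|t-t'|)$. Also $\|w\|$ is at most the norm of any subgradient of $J$ at $0$. Hence $w$, $F$ and $s$ are square integrable.

We write $\ex_i$ and $\Cov_i$ for integration over $y_i$ alone, and $d(N)$, $d_2(N)$ for the two dimensions of $N$. In model (B), $\nu$ is the restriction of $\rho''$ to $[-T,T]$, a finite measure, and $\kappa$ bounds the density of $\rho''$ elsewhere. The density $g$ is bounded, and bounded below on compact sets.

\begin{lemma}\label{one}
Let $\delta_i$ denote the change in a quantity when only $y_i$ is changed. Then
\[\|\delta_iw\|^2\le\delta_is_i\,\delta_iF_i,\qquad|\delta_iF_i|\le N_{ii}|\delta_is_i| .\]
In the regression models, $F_i$ is a nondecreasing $1$-Lipschitz function of $y_i$, and $|\delta_is_i|\le C_0(1+|\delta_iy_i|)$.
\end{lemma}

\begin{lemma}\label{score}
$\ex_i\big[|z_i|(1+|\zeta_i|)\big]\le C(\ex_ih_i^2)^{1/2}$.
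\end{lemma}

\begin{lemma}\label{apriori}
$\|\ex s\|^2\le CR_N$, \ $d_2(N)\le CR_N$, \ and \ $V_N\le C(R_N+d(N))$.
\end{lemma}

\begin{proof}[Proof of Lemma \ref{one}]
We have $\|\delta_iw\|^2=\sum_j\delta_is_j\,\delta_iF_j$, and the terms with $j\ne i$ are nonpositive by convexity. This is the first bound. The second follows from it and $(\delta_iF_i)^2\le N_{ii}\|\delta_iw\|^2$.

If $\delta_iF_i\neq0$, then $\delta_is_i$ is nonzero and has the same sign. By monotonicity of $\partial\rho$, the change $\delta_ir_i$ then has that sign or is zero. Since $\delta_iy_i=\delta_iF_i+\delta_ir_i$, both $F_i$ and $r_i$ are nondecreasing and $1$-Lipschitz in $y_i$. The last bound follows.
\end{proof}

\begin{proof}[Proof of Lemma \ref{score}]
In (A), $|z_i|\le\kappa|h_i|$ and Cauchy--Schwarz applies. In (B), fix the other responses and drop the index $i$. Then
\[|z|\le\kappa|h|+\int\one\{|\xi-u|\le|h|\}\,\nu(du).\]
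The first term is handled as before. So is the second on the event $|h|>1$, where the indicator is at most $|h|$.

On the event $|\xi-u|\le|h|\le1$ we have $|\xi|\le T+1$. There $\zeta$ is bounded and $|h|\le h^\circ:=\max\{h(T+1),-h(-T-1)\}$, because $h$ is a nondecreasing function of $\xi$. This event therefore has probability at most $2\|g\|_\infty h^\circ$. Finally, $|h|\ge h^\circ$ on one of the half-lines $\xi\ge T+1$ and $\xi\le-T-1$, so $(h^\circ)^2\le C\,\ex_ih^2$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{apriori}]
The first bound follows from $\ex s=\ex z$ and Lemma \ref{score}.

Let $G=N(N+I)^{-1}$. Since $G^2s=G(I-G)F$ and $\zeta$ is centered,
\[c\,d_2(N)\le\ex\,\zeta^\top G^2\zeta=\ex\,\zeta^\top G(I-G)h-\sum_i\ex\,z_i(G^2\zeta)_i .\]
The first term on the right is at most $C(d_2(N)R_N)^{1/2}$. For the second, write $(G^2\zeta)_i=(G^2)_{ii}\zeta_i+Y_i$, where $Y_i$ does not depend on $y_i$. Both $(G^2)_{ii}^2$ and $\ex Y_i^2$ are at most $C(G^4)_{ii}$. Lemma \ref{score} then gives
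\[|\ex\,z_i(G^2\zeta)_i|\le C\big((G^4)_{ii}\,\ex h_i^2\big)^{1/2}.\]
The sum over $i$ is at most $C(d_2(N)R_N)^{1/2}$. Hence $d_2(N)\le CR_N$.

The Efron--Stein inequality, applied to each coordinate of $w$, and Lemma \ref{one} give $V_N\le\sum_i\ex\Cov_i(s_i,F_i)$. By $z_ih_i\le0$ and Lemma \ref{score},
\[\Cov_i(s_i,F_i)=\ex_i\zeta_ih_i+\ex_iz_ih_i-\ex_iz_i\,\ex_ih_i\le\ex_i\zeta_ih_i+C\,\ex_ih_i^2 .\]
Thus $V_N\le\ex\langle\zeta,X(w-\ex w)\rangle+CR_N$. For every $u$ we have $\langle\zeta,Xu\rangle^2\le(\zeta^\top G\zeta)(\|Xu\|^2+\|u\|^2)$. Therefore
\[V_N\le C\big(d(N)(R_N+V_N)\big)^{1/2}+CR_N,\]
which implies the third bound.
\end{proof}

\paragraph{Derivatives along the segment.} Assume (S). Let $\Delta=K-L$ and $N=L+t\Delta$ for $t\in[0,1]$, and write $R(t)=R_N$. Put
\[H=\diag\psi'(r_j),\qquad\Gamma=N^{1/2}(I+N^{1/2}HN^{1/2})^{-1}N^{1/2},\qquad Q=(I+NH)^{-1}=I-\Gamma H .\]
Then $\Gamma=QN=NQ^\top$ and $0\preceq\Gamma\preceq N(I+mN)^{-1}$. By Lemma \ref{apriori}, for every value of the noise,
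\begin{equation}\label{norms}
\|\Gamma\|_\op+\|Q\|_\op\le C,\qquad\|\Gamma\|_F^2\le Cd_2(N)\le CR(t).
\end{equation}
Let $\partial_j=\partial/\partial\xi_j$, and let $\nabla$ denote the Jacobian in $\xi$. The implicit function theorem applied to $F=N\psi(y-F)$ gives
\[\partial_th=Q\Delta s,\qquad\nabla h=\Gamma H,\qquad\nabla r=Q,\qquad\partial_jH=\diag\big(\psi''(r_l)Q_{lj}\big)_l,\qquad\partial_j\Gamma=-\Gamma(\partial_jH)\Gamma .\]
All these grow at most linearly in $\xi$, uniformly in $t$. This justifies differentiating under the expectation and integrating by parts below. With $u=Q^\top h$ and $\|z\|\le\kappa\|h\|$, we get
\begin{equation}\label{deriv}
\tfrac12R'(t)=\ex\,u^\top\Delta s=\ex\,u^\top\Delta\zeta+O(\eta R(t)).
\end{equation}

\paragraph{First integration by parts.} For a function $a$ of at most linear growth, let
\[\tau_a(x)=\frac1{g(x)}\int_x^\infty\big(a(x')-\ex a(\xi_1)\big)g(x')\,dx'.\]
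Then $\Cov(a(\xi_1),b(\xi_1))=\ex\,\tau_a(\xi_1)b'(\xi_1)$. The function $\tau_a$ is bounded, by the Gaussian tail estimate, and it is nonnegative if $a$ is nondecreasing. Put $\tau=\tau_\psi\ge0$ and $\Theta=\diag\tau(\xi_j)$. Then
\[\ex\,u^\top\Delta\zeta=\ex\,\trace(\Theta\Delta\nabla u).\]
Let $\tilde h=\Gamma h=Nu$. Differentiating $(I+HN)u=h$ yields
\[\nabla u=Q^\top(\Gamma H-\Lambda Q),\qquad\Lambda=\diag\big(\psi''(r_j)\tilde h_j\big).\]
We have $\|Q-I\|_F\le C\|\Gamma\|_F$ and $\|\Lambda\|_F\le C\|h\|$. So replacing $Q$ and $Q^\top$ by $I$ changes the trace by $O(\eta\|\Gamma\|_F^2+\eta\|\Gamma\|_F\|h\|)$. What is left is
\[\sum_j\tau(\xi_j)\psi'(r_j)(\Delta\Gamma)_{jj}-\sum_j\Delta_{jj}\,\tau(\xi_j)\psi''(r_j)\tilde h_j .\]
Since $\psi'$ and $\psi''$ are Lipschitz, replacing $r_j$ by $\xi_j$ changes this by $O(\eta\|\Gamma\|_F\|h\|+\eta\|h\|^2)$. Define the bounded functions $a_1=\tau\psi'$ and $a_2=\tau\psi''$. By \eqref{norms},
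\begin{equation}\label{first}
\ex\,u^\top\Delta\zeta=\sum_j\ex\,a_1(\xi_j)(\Delta\Gamma)_{jj}-\sum_j\Delta_{jj}\,\ex\,a_2(\xi_j)\tilde h_j+O(\eta R(t)).
\end{equation}

\paragraph{Second integration by parts.} We now replace $a_1$ and $a_2$ by their means. By the covariance identity in $\xi_j$, the error is at most
\[C\,\ex\sum_j|\partial_j(\Delta\Gamma)_{jj}|+C\eta\,\ex\sum_j|\partial_j\tilde h_j| .\]
The two derivatives are
\[\partial_j(\Delta\Gamma)_{jj}=-\sum_l(\Delta\Gamma)_{jl}\,\psi''(r_l)\,Q_{lj}\Gamma_{lj},\qquad
\partial_j\tilde h_j=(\Gamma^2H)_{jj}-\sum_l\Gamma_{jl}\,\psi''(r_l)\,Q_{lj}\tilde h_l .\]
The entries of $Q$ are bounded, so $\sum_j|\partial_j(\Delta\Gamma)_{jj}|\le C\|\Delta\Gamma\|_F\|\Gamma\|_F\le C\eta\|\Gamma\|_F^2$. The rows of $Q$ have bounded norm, so
\[\sum_j|\partial_j\tilde h_j|\le C\|\Gamma\|_F^2+C\sum_l\|\Gamma e_l\|\,|\tilde h_l|\le C\|\Gamma\|_F^2+C\|\Gamma\|_F\|h\| .\]
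By \eqref{norms} the error is $O(\eta R(t))$. The means are $\ex a_1\ge0$ and $\ex a_2=\Cov(\psi,\psi')=\chi$. Combining this with \eqref{deriv} and \eqref{first},
\[\tfrac12R'(t)=(\ex a_1)\,\ex\,\trace(\Delta\Gamma)-\chi\sum_j\Delta_{jj}\,\ex\tilde h_j+O(\eta R(t)).\]

\paragraph{Risk bound.} The first term is nonnegative because $\Delta\succeq0$ and $\Gamma\succeq0$. With $b=|\chi|(\sum_j\Delta_{jj}^2)^{1/2}$ we obtain $R'\ge-C\eta R-Cb\sqrt R$. Apply Gr\"onwall's inequality to $\sqrt{R+\theta}$ and let $\theta\downarrow0$. This gives $\sqrt{R(0)}\le e^{C\eta}(\sqrt{R(1)}+Cb)$. Dividing by $\sqrt n$ proves the theorem. \qed

\section{Proof of Theorem \ref{general}}
Write $K=XX^\top$ and $L=XPX^\top$, where $P$ is the orthogonal projection onto the span of the selected $\phi_i$. The symbols $w,F,s,h,r$ refer to $K$, and $R=R_K$, $d=\deff$. The Nystr\"om solution $w^L$ minimizes the same function $J$ over the range of $P$, and $F^L=Xw^L$.

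\paragraph{A comparison inequality.} Let
\[v=X(I-P)w=(K-L)s,\qquad B_i(t)=\ell(y_i,t)-\ell(y_i,F_i)+s_i(t-F_i).\]
Each $B_i$ is convex and nonnegative, and vanishes at $F_i$. Since $w=X^\top s$, for every $w'$ we have
\[J(w')-J(w)=\sum_iB_i((Xw')_i)+\tfrac12\|w'-w\|^2.\]
As in C\'ea's lemma for Galerkin methods, $J(w^L)\le J(Pw)$ and Pythagoras' theorem give
\begin{equation}\label{cea}
\sum_iB_i(F_i^L)+\tfrac12\|w^L-Pw\|^2\le\sum_iB_i(F_i-v_i).
\end{equation}
Moreover $\|X(I-P)\|_\op^2=\|K-L\|_\op\le\eta$, so Lemma \ref{apriori} gives
\begin{equation}\label{vbound}
\ex\|v\|^2=\|\ex v\|^2+\ex\|v-\ex v\|^2\le\eta^2\|\ex s\|^2+\eta V_K\le C\eta(R+d).
\end{equation}
We will show that
\begin{equation}\label{goal}
\ex\|[F^L]-[F]\|^2\le C\eta(R+d).
\end{equation}
The theorem follows, because $d_2\le d$ and $d_2\le CR$ imply $R+d\le C(d/d_2)R$.

\paragraph{Model (A).} Smoothness gives $B_i(F_i-v_i)\le\kappa v_i^2/2$. If $[t]\ne[F_i]$, the interval between these two points lies both in $[-M,M]$ and between $F_i$ and $t$. Hence $B_i(t)\ge m([t]-[F_i])^2/2$. Now \eqref{cea} and \eqref{vbound} give \eqref{goal}.

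\paragraph{Model (B).} For $N\in\{K,L\}$ let $q_i^N=\ex_i[\partial F_i^N/\partial\xi_i]$, where $F^K=F$. By Lemma \ref{one} this is well defined and nonnegative. We need two more lemmas.

\begin{lemma}\label{df}
$\sum_i\ex q_i^N\le C(d+V_N)$ for $N\in\{K,L\}$.
\end{lemma}

\begin{lemma}\label{local}
If $K_{ii}\le\eta\le c$, then
\begin{align}
\ex_iB_i(F_i-v_i)&\le C\big(\ex_iv_i^2+\eta^2\,\ex_ih_i^2+\eta q_i^K\big),\label{up}\\
\ex_i([F_i^L]-[F_i])^2&\le C\big(\ex_iB_i(F_i^L)+\eta q_i^K+\eta q_i^L\big).\label{down}
\end{align}
\end{lemma}

These imply \eqref{goal} as follows. Lemmas \ref{apriori} and \ref{df} give $\sum_i\ex q_i^K\le C(R+d)$. By \eqref{up} and \eqref{vbound}, the right side of \eqref{cea} then has expectation at most $C\eta(R+d)$. In particular,
\[V_L\le\ex\|w^L-P\,\ex w\|^2\le2\,\ex\|w^L-Pw\|^2+2V_K\le C(R+d),\]
so Lemma \ref{df} also gives $\sum_i\ex q_i^L\le C(R+d)$. Summing \eqref{down} over $i$ and using \eqref{cea} again yields \eqref{goal}.

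\begin{proof}[Proof of Lemma \ref{df}]
Let $\omega_i=-g'(\xi_i)/g(\xi_i)$. These variables are independent and centered, with finite variance. Integration by parts gives $\sum_i\ex q_i^N=\ex\langle\omega,F^N\rangle$. Let $\Pi$ project onto the eigenvectors of $N$ with eigenvalue greater than $1$. Since $N\preceq K$,
\[\operatorname{rank}\Pi\le2d,\qquad\trace((I-\Pi)N)\le2d .\]
Write $F^N=X_Nw^N$, with $X_K=X$ and $X_L=XP$. Then
\[\ex\langle\omega,(I-\Pi)F^N\rangle=\ex\langle X_N^\top(I-\Pi)\omega,\,w^N-\ex w^N\rangle\le C(d\,V_N)^{1/2}.\]
It remains to prove $\ex\langle\omega,\Pi F^N\rangle\le\operatorname{rank}\Pi$.

Suppose first that $\rho$ is smooth and $\rho''$ is bounded. Let $H=\diag\rho''(y_i-F_i^N)$ and $Z=N^{1/2}HN^{1/2}\succeq0$. The Jacobian $\nabla F^N=N^{1/2}(I+Z)^{-1}N^{1/2}H$ is bounded. Since $\Pi$ commutes with $N^{1/2}$,
\[\ex\langle\omega,\Pi F^N\rangle=\ex\,\trace(\Pi\nabla F^N)=\ex\,\trace\big(\Pi(I+Z)^{-1}Z\big)\le\operatorname{rank}\Pi .\]
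In general, convolve $\rho$ with a smooth probability density supported in $[-\theta,\theta]$, where $\theta\le1$. The resulting loss is convex, smooth and has a bounded second derivative. The corresponding minimizers have norm at most $\sum_iN_{ii}^{1/2}(|\psi(y_i)|+C)$, which is square integrable. As $\theta\to0$ the strongly convex objectives converge locally uniformly, so the minimizers converge to $w^N$. Dominated convergence finishes the proof.
\end{proof}

\begin{proof}[Proof of Lemma \ref{local}]
Fix the other responses and drop the index $i$. All quantities are now functions of one variable $\xi$, and a subscript $0$ denotes the value at $\xi=0$. We have $L_{ii}\le K_{ii}\le\eta$ and $\|(I-P)\phi_i\|^2\le\eta$. So for any two values of $\xi$, Lemma \ref{one} gives
\begin{equation}\label{incr}
|\delta F^N|\le C_0\eta(1+|\delta\xi|),\qquad(\delta v)^2\le C_0\eta(1+|\delta\xi|)\,|\delta F| .
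\end{equation}
Let $\osc_b$ denote oscillation on $[-b,b]$, for $b\ge1$. By monotonicity, $\osc_bF^N\le q^N/\min_{[-b,b]}g$. Together with \eqref{incr}, this gives
\begin{equation}\label{osc}
\osc_bF+\osc_bv\le C\eta b,\qquad(\osc_bF+\osc_bv)^2\le C_b\,\eta q^K,\qquad(\osc_bF^L)^2\le C_b\,\eta q^L,
\end{equation}
where only $C_b$ depends on $b$.

\emph{Proof of \eqref{up}.} Averaging over $|\xi|\le1$ and using \eqref{osc}, we get
\[v_0^2\le C(\ex_iv^2+\eta q^K),\qquad h_0^2\le C(\ex_ih^2+\eta q^K).\]
Let $b=2T+3+2|h_0|$ and $\Omega=\osc_bF+\osc_bv$. Use the first bound of \eqref{osc} if $|h_0|>1$, and the second, on $[-2T-5,2T+5]$, otherwise. This gives $\Omega^2\le C(\eta q^K+\eta^2h_0^2)$. Next, Taylor's formula gives
\[B(F-v)=\rho(r+v)-\rho(r)-sv\le\frac\kappa2v^2+\int(|v|-|r-u|)_+\,\nu(du).\]
If $|v|>1$, the integrand is at most $v^2$. Suppose that $|v|\le1$ and the integrand is nonzero. Then $|r|\le T+1$. Taking $C_0\eta\le1/2$ in \eqref{incr},
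\[|\xi|\le|r|+|h|\le T+1+|h_0|+\tfrac12(1+|\xi|),\]
so $|\xi|\le b$. Hence both the integrand and $|\xi-h_0-u|$ are at most $|v_0|+\Omega$. For each $u$, this case contributes at most $2\|g\|_\infty(|v_0|+\Omega)^2$ to the expectation. Collecting the bounds proves \eqref{up}.

\emph{Proof of \eqref{down}.} We first show that, for $N\in\{K,L\}$,
\begin{equation}\label{self}
\ex_i([F^N]-[F_0^N])^2\le C\eta q^N .
\end{equation}
Under (B1), by \eqref{incr} and Fubini's theorem, the left side is at most
\[C_0\eta\,\ex_i\big[(1+|\xi|)\,|F^N-F_0^N|\big]=C_0\eta\int(F^N)'(t)\int_{|t|}^\infty(1+x)g(x)\,dx\,dt .\]
The inner integral is at most $Cg(t)$, which gives \eqref{self}.

Under (B2), $\psi$ is bounded. By Lemma \ref{one}, the oscillation of $F^N$ on $\R$ is at most $C\eta\le1$. If $|F_0^N|>M+1$, then $[F^N]$ is constant. Otherwise $|F^N-f^*|\le2M+2$ everywhere. On each of the half-lines $\pm\xi>T+2M+2$, the residual then stays on one side of $[-T,T]$. So the subgradient is constant there, and by Lemma \ref{one} so is $F^N$. Now \eqref{self} follows from \eqref{osc}.

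By \eqref{self}, it remains to bound $D^2$, where $D=|[F_0^L]-[F_0]|$. As $\rho$ is not affine, we can fix a constant $b\ge2M+1$ with $\psi(b-2M)>\psi(2M-b)$. Let $W=\osc_bF+\osc_bF^L$. If $D\le4W$, then $D^2\le C\eta(q^K+q^L)$ by \eqref{osc}.

Suppose that $D>4W$, and that $a:=[F_0]<[F_0^L]$; the other order is symmetric. Then $F_0\le a$ and $F_0^L\ge a+D$. For $|\xi|\le b$ we thus have $F<a+D/4$ and $F^L>a+3D/4$. On $(F,\infty)$ the derivative $B'(t)=s-\psi(y-t)$ is nonnegative, and $s\ge\psi(y-a-D/4)$. Integrating $B'$ over $[a+D/2,a+3D/4]$ gives
\[B(F^L)\ge\frac D4\big(\psi(\xi+x+D/4)-\psi(\xi+x)\big),\qquad x=f^*-a-D/2 .\]
Since $[x,x+D/4]\subset[-2M,2M]$,
\[\int_{-b}^b\big(\psi(\xi+x+D/4)-\psi(\xi+x)\big)\,d\xi=\int_x^{x+D/4}\big(\psi(t+b)-\psi(t-b)\big)\,dt\ge cD .\]
The density $g$ is bounded below on $[-b,b]$, so $\ex_iB(F^L)\ge cD^2$. This proves \eqref{down}.
\end{proof}

\section{Proof of Theorem \ref{main}}
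\paragraph{Sampled columns.} The bounds on $\deff(\gamma)$ follow from $\deff(\gamma)\le(\lambda/\gamma)\deff$. By Fact \ref{fact}, with probability at least $1-\delta$ we have $\|K-L\|_\op\le\eta\,n\lambda$ for $\eta=2\gamma/\lambda$. In case (i), $\eta=2c\epsilon$, and Theorem \ref{smooth} gives the claim if $c$ is small enough. In case (ii), $\eta=2c\epsilon^2d_2/\deff$, and for small $c$ Theorem \ref{general} gives
\[\frac1n\,\ex\|[\hat f_L]-[\hat f_K]\|^2\le\epsilon^2\,\risk(\hat f_K).\]
The triangle inequality and $\risk([\hat f_K])\le\risk(\hat f_K)$ complete the argument.

\paragraph{Deterministic columns.} We use the following extension of the Batson--Spielman--Srivastava theorem, due to Cohen, Nelson and Woodruff \cite{cnw}. If $\|\Psi\|_\op\le1$ and $\|\Psi\|_F^2\le D$ with $D\ge1$, there is a diagonal matrix $W$ with $O(D)$ nonzero entries such that $\|\Psi W^2\Psi^\top-\Psi\Psi^\top\|_\op\le1/2$.

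Take $\Psi=\Phi^{1/2}U^\top$ and $D=\max\{1,\deff(\gamma)\}$, and let $S$ consist of the nonzero columns of $W$. The first part of Fact \ref{fact} gives $\|K-L\|_\op\le2n\gamma$. This uses $O(\deff(\gamma))$ columns if $\deff(\gamma)\ge1/2$. Otherwise $\|K\|_\op\le n\gamma$, and $L=0$ already satisfies the bound. We conclude as above. \qed

\section{Proof of Theorem \ref{lower}}
\textbf{Note:} The observation that asymmetry turns leverage into bias in robust regression goes back to Huber \cite{huber}. We arrange for this bias to favor the exact estimator.

Replacing $\rho(u)$ by $\rho(-u)$ and $f^*$ by $-f^*$ reverses the sign of $\chi$, so we assume $\chi<0$. Dividing $\rho$ by a constant and multiplying $K$ by the same constant preserves both estimators, and changes the dimensions by constant factors. So we also assume $\ex\psi'(\xi_1)=1$.

Let $n=D_2+n_0$, and let $K$ be block diagonal with blocks
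\[I_{D_2}\qquad\text{and}\qquad K_0=tI_{n_0}+\frac1{n_0}\one\one^\top .\]
The target equals $a$ on the first block and $b>0$ on the second. For a small constant $\alpha\le1$ we require
\begin{equation}\label{regime}
b^2\le\alpha t,\qquad t\le\alpha b,\qquad n_0tb\ge1/\alpha .
\end{equation}
In particular $n_0b^2\ge1$ and $b\le\alpha^2$. The constants in the estimates below do not depend on $\alpha$. Both the Nystr\"om approximation and the estimation problem split over the two blocks.

\paragraph{The first block.} A coordinate whose column is omitted has squared error $a^2$. If its column is kept, then $h+a=\psi(\xi-h)=\zeta-\tilde Hh$ for some $\tilde H\in[m,\kappa]$. Hence $\ex h^2\le(a^2+\ex\zeta^2)/(1+m)^2$. Fix the constant $a$ so large that this is at most $a^2$. The block then contributes at most $a^2D_2$ to $R_K$, and it contributes at least as much to $R_L$ as to $R_K$.

\paragraph{The second block.} All vectors now have length $n_0$. Let $\mathcal I$ be the set of kept columns, and put $\theta=|\mathcal I|/n_0$ and $\tau=t/(t+\theta)\in(0,1]$. The case $\theta=1$ is the exact estimator. The Schur complement of $K_0$ on $\mathcal I^c$ is $tI+\tau\one\one^\top/n_0$, so the Nystr\"om approximation is
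\[L_0=t\diag(\one_{\mathcal I})+\frac1{n_0}\big(\one\one^\top-\tau\,\one_{\mathcal I^c}\one_{\mathcal I^c}^\top\big).\]
Let $\bar s_1=n_0^{-1}\sum_{i\in\mathcal I}s_i$ and $\bar s_2=n_0^{-1}\sum_{i\notin\mathcal I}s_i$. The equation $F=L_0s$ reads
\[F_i=ts_i+u\quad(i\in\mathcal I),\qquad F_i=u'\quad(i\notin\mathcal I),\qquad u=\bar s_1+\bar s_2,\qquad u'=\bar s_1+(1-\tau)\bar s_2 .\]

We need two rough bounds. First, $s=\zeta-\tilde Hh$ for a diagonal matrix $\tilde H$ with entries in $[m,\kappa]$, so $(I+L_0\tilde H)h=L_0\zeta-b\one$. As in \eqref{norms}, the inverse of $I+L_0\tilde H$ has bounded norm. Hence
\begin{equation}\label{rough}
\ex\|h\|^2\le C(\|K_0\|_F^2+n_0b^2)\le Cn_0b^2 .
\end{equation}
Second, $\nabla s=(H^{-1}+L_0)^{-1}$ has norm at most $\kappa$. The Gaussian Poincar\'e inequality gives $\Var s_i\le C$ and $\Var u+\Var u'\le C/n_0$.

Put $x=b-\ex u$ and $x'=b-\ex u'$. Sum the expansion $s_i=\zeta_i-\psi'(\xi_i)h_i+O(h_i^2)$ over $\mathcal I$, divide by $n_0$, and insert $h_i=t\zeta_i+tz_i+u-b$. By \eqref{rough}, the quadratic terms contribute $O(b^2)$ in expectation, and the terms $tz_i$ contribute $O(tb)$. The covariance of $u$ with $n_0^{-1}\sum_{i\in\mathcal I}\psi'(\xi_i)$ is $O(1/n_0)$. All three errors are $O(b^2)$. Arguing in the same way on $\mathcal I^c$, we obtain
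\begin{equation}\label{means}
\ex\bar s_1=\theta(x+t|\chi|)+O(b^2),\qquad\ex\bar s_2=(1-\theta)x'+O(b^2).
\end{equation}

We claim that $x'\ge0$. Indeed, $x=x'-\tau\,\ex\bar s_2=(1-\tau(1-\theta))x'+O(b^2)$. If $x'<0$, then $x\le Cb^2$, and \eqref{means} gives $b<\ex u'\le t|\chi|+Cb^2$. This contradicts \eqref{regime} when $\alpha$ is small.

Let $\bar x=\theta x+(1-\theta)x'$. Then $b-\bar x=\ex\bar s_1+(1-\tau(1-\theta))\,\ex\bar s_2$, and \eqref{means} yields
\[2\bar x=b-\theta t|\chi|+\tau(1-\theta)^2x'+O(b^2).\]
Also $|\ex\bar s_1|\le Cb$ by \eqref{rough}. So the average of the $\ex h_i$ equals $-\bar x+t\,\ex\bar s_1=-\bar x+O(b^2)$. If $\theta\le1/2$, Jensen's inequality gives
\[\ex\|h\|^2\ge\frac{n_0}4\Big(b-\frac{t|\chi|}2-Cb^2\Big)^2 .\]
If $\theta=1$, the $\ex h_i$ are all equal by symmetry, and $\Var h_i\le C(t^2+1/n_0)$. In that case
\[\ex\|h\|^2\le\frac{n_0}4\big(b-t|\chi|+Cb^2\big)^2+C(n_0t^2+1).\]
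For small $\alpha$, every $L$ on at most $n_0/2$ columns therefore satisfies
\[R_L-R_K\ge\frac{n_0}4\Big(\frac{t|\chi|}2-2Cb^2\Big)\Big(2b-\frac{3t|\chi|}2\Big)-C(n_0t^2+1)\ge\frac{|\chi|}8\,n_0tb .\]

\paragraph{Choice of parameters.} Take $b=(D_2/n_0)^{1/2}$. The bound for the first block and \eqref{rough} give $R_K\le C_1D_2$ for a constant $C_1$. Set
\[\vartheta=\frac{32C_1\epsilon}{|\chi|},\qquad n_0=\Big\lceil\frac{D_1^2}{D_2\vartheta^2}\Big\rceil,\qquad t=\vartheta b .\]
Then $b^2/t\le D_2/D_1$, $t/b=\vartheta$ and $n_0tb=\vartheta D_2$. So \eqref{regime} follows from the hypotheses $D_1\ge CD_2$, $\epsilon\le c$ and $D_2\ge C/\epsilon$. We conclude that $R_L-R_K\ge4\epsilon C_1D_2$, and hence $R_L\ge(1+4\epsilon)R_K>(1+\epsilon)^2R_K$.

Finally, $K$ has the eigenvalue $1$ with multiplicity $D_2$, the eigenvalue $1+t$ once, and the eigenvalue $t$ with multiplicity $n_0-1$. Since $n_0t\asymp D_1$ and $n_0t^2=\vartheta^2D_2\le D_2$, we have $\deff\asymp D_1$ and $d_2\asymp D_2$. Thus $n_0/2\asymp d_*/\epsilon^2$. \qed

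\end{document}
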